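# POD error estimates for mixed control-state constraints that are uniform in the Lavrentiev parameter

Claude

*Autonomous unpublished manuscript*

**Abstract** We study linear-quadratic parabolic optimal control problems in which $m$ time-dependent controls $u$ and $m$ weighted averages $\mathcal Iy$ of the state satisfy $u_a\le\varepsilon u+\mathcal Iy\le u_b$. For fixed $\varepsilon>0$, Gubisch and Volkwein obtained convergence, without a rate, of the controls computed by proper orthogonal decomposition (POD) and of an a-posteriori error bound. We assume that the bilinear form is symmetric and Lipschitz in time, and that the matrix of inner products of the weights with the control shape functions has its spectrum in the open right half-plane. Then, for every complete Galerkin basis, the normalized control error tends to zero uniformly in $\varepsilon\ge0$. This includes feasible problems with pure state constraints. Computable lower and upper bounds enclose the error, and their effectivities tend to one uniformly in $\varepsilon$. For a time-independent form and a POD basis of damped impulse responses on the half-line, the normalized error is at most a constant times the sum of the neglected eigenvalues. If weights and shape functions coincide, this is the exact worst-case order. For a one-dimensional heat equation the order is $\exp(-\pi\sqrt{\ell/m})$ up to powers of the rank $\ell$, and no Galerkin space of dimension $\ell$ is better by more than such a power.

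## 1 Introduction

This paper deals with reduced-order models for parabolic optimal control problems under the constraint $u_a\le\varepsilon u+\mathcal Iy\le u_b$. Such a constraint often serves as a Lavrentiev regularization of a state constraint, so small values of $\varepsilon$ matter most. Gubisch and Volkwein [10, Theorem 4.1] bound the error of the POD control by an a-posteriori estimator and obtain that error and estimator tend to zero as the rank $\ell$ grows. There $\varepsilon>0$ is fixed, no rate is given, and the proof uses that all states have a time derivative in $L^2(0,T;V)$. The constants contain the norm of $(\varepsilon+\mathcal{IS})^{-1}$, where $\mathcal S$ is the control-to-state map, and this norm blows up as $\varepsilon\to0$. In the experiments of [10] the estimator overestimates the error for small $\varepsilon$, and bases computed from a guessed control have to be updated.

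We strengthen this theorem for control and constraint operators given by shape functions, as in all examples of [10]. The form is symmetric and Lipschitz in time. We impose one condition on an $m\times m$ matrix (Assumption 1), which the state constrained examples of [10] satisfy. Our results are the following.

1) The convergence is uniform in $\varepsilon\ge0$ for every complete basis. No Slater point and no additional regularity of the states is needed.
2) The error lies between two computable bounds that are asymptotically exact, uniformly in $\varepsilon$.
3) For a time-independent form, one POD basis, which depends neither on $\varepsilon$ nor on the data, gives the rate $\sum_{i>\ell}\lambda_i$.
4) If controls and constraints use the same shape functions, this rate is exact in the worst case. For the system of [10, Run 5.1] it is optimal among all Galerkin spaces, up to a power of $\ell$.

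Let us describe the closest earlier work. The perturbation argument goes back to [5] and was applied to POD in [22]. Further results for mixed constraints are in [8, 9]; see also the survey [3]. For control constraints, the a-priori estimates of [12] involve the square root of an eigenvalue tail, for snapshots of the unknown optimal solution. Two-sided a-posteriori bounds for unconstrained problems are given in [14]. Balanced truncation yields bounds for optimal solutions in terms of Hankel singular values [2], and the recent paper [13] certifies balancing-based models when output constraints enter through a penalty. Finite element estimates that are uniform in $\varepsilon$ are known for elliptic problems [11]. We are not aware of POD estimates for mixed constraints that remain valid as $\varepsilon\to0$.

Several ideas in the proofs are borrowed. The substitution $v=(\varepsilon+\mathcal{IS})u$ is used in [10, 17]. We measure the perturbation of the constraint through its time derivative, as in the stability theory of state constrained ordinary differential equations [4]. Sharpening a bound by an auxiliary approximation of the error follows [20]. The transfer function estimate behind Proposition 4.1 is the twice-the-tail bound of balanced model reduction [7, 15, 16]. The new step is an $\varepsilon$-independent comparison of the exact and the reduced feasible sets. We then show that POD of derivative snapshots in the energy inner product controls both the norm that this comparison needs and the error in the full tracking cost.

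Section 2 introduces the problem and its Galerkin approximation. In Section 3 we derive error bounds for an arbitrary Galerkin space. Section 4 contains the POD basis and the main theorems, and Section 5 treats two examples. The longer proofs are collected in the Appendix. As in the analysis of [10], time is not discretized.

## 2 The optimal control problem

In this section we state the problem, eliminate the state and invert the constraint operator uniformly in $\varepsilon$.

### 2.1 Problem formulation

Let $V\subset H$ be real separable Hilbert spaces with dense and compact embedding, and let $T>0$. The symmetric bilinear forms $a(t;\cdot,\cdot)$ on $V$ satisfy
$$
\begin{aligned}
|a(t;\varphi,\psi)|&\le\alpha\|\varphi\|_V\|\psi\|_V,\\
a(t;\varphi,\varphi)&\ge\alpha_1\|\varphi\|_V^2-\alpha_2\|\varphi\|_H^2,\\
|a(t;\varphi,\psi)-a(s;\varphi,\psi)|&\le\alpha_3|t-s|\,\|\varphi\|_V\|\psi\|_V
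\end{aligned}\tag{2.1}
$$
for $s,t\in[0,T]$, with $\alpha,\alpha_1>0$ and $\alpha_2,\alpha_3\ge0$. Put $U=L^2(0,T;\mathbb R^m)$. Norms and inner products without an index refer to $U$ or to operators on $U$. For shape functions $\chi_1,\dots,\chi_m\in H$ and weights $\omega_1,\dots,\omega_m\in H$ we set
$$
(\mathcal Bu)(t)=\sum_{j=1}^mu_j(t)\chi_j,\qquad(\mathcal Iy)_i(t)=\langle\omega_i,y(t)\rangle_H .
$$
Given $f\in L^2(0,T;V')$ and $y_\circ\in H$, the state solves
$$
\frac{\mathrm d}{\mathrm dt}\langle y,\varphi\rangle_H+a(t;y,\varphi)=\langle f+\mathcal Bu,\varphi\rangle_{V',V}\quad\forall\varphi\in V,\qquad y(0)=y_\circ. \tag{2.2}
$$
We write $y=\hat y+\mathcal Su$, where $\hat y$ is the solution for $u=0$. Let $\sigma>0$, $\sigma_Q,\sigma_\Omega\ge0$, $y_Q\in L^2(0,T;H)$, $y_\Omega\in H$, and $u_a\le u_b$ in $U$. For $\varepsilon\ge0$ the problem is
$$
\begin{aligned}
&\min\ \frac{\sigma_Q}2\int_0^T\|y-y_Q\|_H^2\,\mathrm dt+\frac{\sigma_\Omega}2\|y(T)-y_\Omega\|_H^2+\frac\sigma2\|u\|^2\\
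&\text{s.t. (2.2) and }u_a\le\varepsilon u+\mathcal Iy\le u_b\text{ a.e. in }[0,T].
\end{aligned}\tag{P}
$$

We call $f,y_\circ,y_Q,y_\Omega,u_a,u_b$ the *data*. Generic constants $c,C>0$ never depend on the data, on $\varepsilon$, or on the Galerkin space and its dimension.

### 2.2 The reduced problem and its Galerkin approximation

Define the self-adjoint operator $\mathcal Q\ge\sigma$ on $U$ and the element $g\in U$ by
$$
\begin{aligned}
\langle\mathcal Qu,u\rangle&=\sigma\|u\|^2+\sigma_Q\int_0^T\|\mathcal Su\|_H^2\,\mathrm dt+\sigma_\Omega\|(\mathcal Su)(T)\|_H^2,\\
\langle g,u\rangle&=\sigma_Q\int_0^T\langle y_Q-\hat y,\mathcal Su\rangle_H\,\mathrm dt+\sigma_\Omega\langle y_\Omega-\hat y(T),(\mathcal Su)(T)\rangle_H .
\end{aligned}
$$
Let $\mathcal F=\varepsilon+\mathcal{IS}$ and $V_{\mathsf{ad}}=\{v\in U\mid u_a\le v+\mathcal I\hat y\le u_b\}$. Then (P) is equivalent to
$$
\min\ \tfrac12\langle\mathcal Qu,u\rangle-\langle g,u\rangle\quad\text{s.t.}\quad u\in U_{\mathsf{ad}}=\{u\in U\mid\mathcal Fu\in V_{\mathsf{ad}}\}. \tag{2.3}
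$$
If the closed convex set $U_{\mathsf{ad}}$ is nonempty, there is a unique solution $\bar u\in U_{\mathsf{ad}}$. It is characterized by
$$
\langle\mathcal Q\bar u-g,u-\bar u\rangle\ge0\quad\forall u\in U_{\mathsf{ad}}. \tag{2.4}
$$

For a finite-dimensional subspace $Y\subset V$ let $y=\mathcal S^Yu\in H^1(0,T;Y)$ solve
$$
\langle y_t,\psi\rangle_H+a(t;y,\psi)=\langle\mathcal Bu,\psi\rangle_H\quad\forall\psi\in Y,\qquad y(0)=0. \tag{2.5}
$$
Replacing $\mathcal S$ by $\mathcal S^Y$ in $\mathcal Q$ and $\mathcal F$ gives $\mathcal Q^Y$ and $\mathcal F^Y$. The Galerkin control $\bar u^Y$ is the solution of
$$
\min\ \tfrac12\langle\mathcal Q^Yu,u\rangle-\langle g,u\rangle\quad\text{s.t.}\quad u\in U^Y_{\mathsf{ad}}=\{u\in U\mid\mathcal F^Yu\in V_{\mathsf{ad}}\}. \tag{2.6}
$$
Note that $g$ and $V_{\mathsf{ad}}$ are not approximated. For $\varepsilon>0$ this is the scheme [10, (4.5)], in which the control-independent parts of the state and the adjoint are kept exact.

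### 2.3 Uniform inversion of the constraint operator

We use the equivalent norms $\|u\|_\gamma=\|e^{-\gamma t}u\|$ on $U$. Both lemmas of this subsection are proved in the Appendix.

**Lemma 2.1** *There is $\gamma_0>0$, independent of $Y$, such that $y=\mathcal Su$ and $y=\mathcal S^Yu$ satisfy*
$$
\|e^{-\gamma t}y_t\|_{L^2(0,T;H)}+\|e^{-\gamma t}y\|_{L^\infty(0,T;V)}+\sqrt\gamma\,\|e^{-\gamma t}y\|_{L^2(0,T;V)}\le C\|u\|_\gamma
$$
*for all $u\in U$ and $\gamma\ge\gamma_0$, with $C$ independent of $\gamma$.*

Thus $\mathcal{IS}$ and $\mathcal{IS}^Y$ have norm $O(\gamma^{-1/2})$ with respect to $\|\cdot\|_\gamma$. By the Neumann series, $\mathcal F$ and $\mathcal F^Y$ are boundedly invertible for every $\varepsilon>0$. Moreover, $\mathcal{IS}$ and $\mathcal{IS}^Y$ map $U$ into
$$
Z=\{v\in H^1(0,T;\mathbb R^m)\mid v(0)=0\}.
$$

**Assumption 1** *All eigenvalues of $M=(\langle\omega_i,\chi_j\rangle_H)_{i,j=1}^m$ have positive real part.*

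This holds if $\omega_i=\chi_i$ for all $i$ and these functions are linearly independent, as in Runs 5.1 and 5.3 of [10].

**Lemma 2.2** *Let Assumption 1 hold. There is a constant $C_{\mathcal F}$ such that, for every $\varepsilon\ge0$ and $v\in Z$, the equation $\mathcal Fu=v$ has exactly one solution $u=\mathcal F^{-1}v\in U$, and $\|u\|\le C_{\mathcal F}\|v_t\|$.*

*Remark 2.1* Without Assumption 1, the Neumann series gives the same conclusion for $\varepsilon\ge\varepsilon_0>0$, with a constant depending on $\varepsilon_0$. Assumption 1 enters only through Lemma 2.2. Hence all upper bounds below hold on this range of $\varepsilon$ for arbitrary $\chi_j,\omega_i\in H$, with constants depending on $\varepsilon_0$. ◊

## 3 A-posteriori error analysis

We now bound the error for a fixed Galerkin space $Y$. Its quality is measured by
$$
d(Y)=\sup_{\|u\|\le1}\big\|\big(\mathcal I(\mathcal S-\mathcal S^Y)u\big)_t\big\|,\qquad\delta(Y)=d(Y)+\|\mathcal Q-\mathcal Q^Y\|.
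$$
Neither number depends on $\varepsilon$ or on the data. Throughout this section we suppose that
$$
\text{Assumption 1 holds},\qquad\varepsilon\ge0,\qquad U_{\mathsf{ad}}\ne\emptyset,\qquad C_{\mathcal F}\,d(Y)\le\tfrac12. \tag{3.1}
$$

### 3.1 Comparison of the admissible sets

By Lemma 2.2 the operator $\mathcal T=1-\mathcal F^{-1}\mathcal I(\mathcal S-\mathcal S^Y)$ is well defined on $U$. It is invertible by (3.1), and
$$
\|\mathcal T-1\|\le C_{\mathcal F}d(Y),\qquad\|\mathcal T^{-1}\|\le2,\qquad\|\mathcal T^{-1}-1\|\le2C_{\mathcal F}d(Y). \tag{3.2}
$$
Since $\mathcal{FT}=\mathcal F^Y$, we have
$$
U_{\mathsf{ad}}=\mathcal T\,U_{\mathsf{ad}}^Y .
$$
So the two feasible sets differ by a linear map that is close to the identity for all $\varepsilon$ at once. In particular, (2.6) has a unique solution.

Next we recall the perturbation argument of [5, 22]. Let $\tilde u\in U_{\mathsf{ad}}$ and $\zeta\in U$ satisfy
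$$
\langle\mathcal Q\tilde u-g+\zeta,u-\tilde u\rangle\ge0\quad\forall u\in U_{\mathsf{ad}}. \tag{3.3}
$$
Take $u=\bar u$ here and $u=\tilde u$ in (2.4), and add. This gives $\sigma\|\bar u-\tilde u\|^2\le\langle\zeta,\bar u-\tilde u\rangle$, hence
$$
\|\bar u-\tilde u\|\le\|\zeta\|/\sigma. \tag{3.4}
$$

The same argument applies to (2.6). We use it there for $\tilde u=\mathcal T^{-1}\bar u\in U_{\mathsf{ad}}^Y$. By (2.4),
$$
\langle\mathcal T^\star(\mathcal Q\bar u-g),u-\tilde u\rangle\ge0\quad\forall u\in U^Y_{\mathsf{ad}}.
$$
The corresponding perturbation is
$$
\mathcal T^\star(\mathcal Q\bar u-g)-(\mathcal Q^Y\tilde u-g)=(\mathcal T^\star-1)(\mathcal Q\bar u-g)+\mathcal Q(\bar u-\tilde u)+(\mathcal Q-\mathcal Q^Y)\tilde u .
$$
By (3.2), its norm and $\|\bar u-\tilde u\|$ are both at most $C\delta(Y)(\|\bar u\|+\|g\|)$. The triangle inequality yields the following estimate.

**Proposition 3.1** *Under (3.1) we have $\|\bar u-\bar u^Y\|\le C\,\delta(Y)\,(\|\bar u\|+\|g\|)$.*

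### 3.2 Derivation of the lower and upper bounds

Let $u_p\in U$ be arbitrary. We do not require $u_p\in U_{\mathsf{ad}}$, because $\bar u^Y$ is in general feasible only for (2.6). Put $\tilde{\mathcal Q}=\mathcal T^{-\star}\mathcal Q^Y\mathcal T^{-1}$.

**Algorithm 1** (Evaluation of the error bounds)

1. Compute $g_p=\mathcal Q^Y\mathcal T^{-1}u_p-\mathcal T^\star(\mathcal Qu_p-g)$.
2. Solve (2.6) with $g_p$ in place of $g$, and call the solution $x$.
3. Set $u_+=\mathcal Tx$ and $\zeta=(\tilde{\mathcal Q}-\mathcal Q)(u_+-u_p)$.
4. Return $u_+$, $\eta=\|u_+-u_p\|$ and $\rho=\|\zeta\|/\sigma$.

The algorithm solves one reduced-order control problem and a fixed number of linear equations. It needs neither a constrained full-order solve nor the value of a stability constant.

We have $u_+\in U_{\mathsf{ad}}$. Testing the variational inequality for $x$ with $\mathcal T^{-1}u$ gives
$$
\langle\mathcal Qu_p-g+\tilde{\mathcal Q}(u_+-u_p),u-u_+\rangle\ge0\quad\forall u\in U_{\mathsf{ad}}.
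$$
This is (3.3) for $\tilde u=u_+$ with the $\zeta$ of step 3. Therefore $\|\bar u-u_+\|\le\rho$. Furthermore,
$$
\tilde{\mathcal Q}-\mathcal Q=\mathcal T^{-\star}(\mathcal Q^Y-\mathcal Q)\mathcal T^{-1}+(\mathcal T^{-\star}-1)\mathcal Q\mathcal T^{-1}+\mathcal Q(\mathcal T^{-1}-1)
$$
has norm at most $C\delta(Y)$ by (3.2). We have proved the next theorem.

**Theorem 3.1 (Two-sided a-posteriori estimate)** *Under (3.1), every $u_p\in U$ satisfies*
$$
\eta-\rho\le\|\bar u-u_p\|\le\eta+\rho .
$$
*Moreover, $u_+\in U_{\mathsf{ad}}$ and $\|\bar u-u_+\|\le\rho\le C\,\delta(Y)\,\eta$.*

*Remark 3.1* For $\varepsilon>0$ the operator $\mathcal T=\mathcal F^{-1}\mathcal F^Y$ is always invertible. The enclosure by $\eta\pm\rho$ then holds for every $Y$, without (3.1). ◊

## 4 POD Galerkin approximation

It remains to estimate $\delta(Y)$. For $Y=V^\ell$ we write $\mathcal S^\ell$, $\mathcal Q^\ell$, $\mathcal F^\ell$ and $\bar u^\ell$. The three propositions and the lemma of this section are proved in the Appendix.

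### 4.1 The POD basis

In this subsection $a$ does not depend on $t$. Let $A$ be the associated self-adjoint operator in $H$. Fix $\kappa\ge0$ such that $a+\kappa\langle\cdot,\cdot\rangle_H$ is coercive on $V$, put $L=A+\kappa$, and use the equivalent inner product
$$
\langle\varphi,\psi\rangle_V=a(\varphi,\psi)+\kappa\langle\varphi,\psi\rangle_H .
$$
For the heat equation, $\kappa=1$ gives the inner product of [10, Section 2.6].

If $\omega_i=\chi_i$ for all $i$, let $p=m$ and $\xi_k=\chi_k$. Otherwise let $p=2m$ and $(\xi_k)=(\chi_1,\dots,\chi_m,\omega_1,\dots,\omega_m)$. The snapshots are
$$
w_k(t)=e^{-tL}\xi_k,\qquad t>0,\quad1\le k\le p.
$$
For $k\le m$, the function $e^{\kappa t}w_k$ is the time derivative of the state driven by the $k$-th constant unit control. Since $\int_0^\infty\|w_k\|_V^2\,\mathrm dt=\frac12\|\xi_k\|_H^2$, the operator
$$
\mathcal R\psi=\sum_{k=1}^p\int_0^\infty\langle w_k,\psi\rangle_V\,w_k\,\mathrm dt
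$$
on $V$ is self-adjoint and nonnegative, with trace $\frac12\sum_k\|\xi_k\|_H^2$. Let $\lambda_1\ge\lambda_2\ge\dots$ be its positive eigenvalues, with $V$-orthonormal eigenfunctions $\psi_i$. We set
$$
V^\ell=\operatorname{span}\{\psi_i\mid i\le\ell\},\qquad\Lambda_\ell=\sum_{i>\ell}\lambda_i. \tag{4.1}
$$
If $\mathcal R$ has finite rank, these spaces are eventually constant. By the optimality of POD (see, e.g., [3]),
$$
\Lambda_\ell=\min_{\dim Y\le\ell}\ \sum_{k=1}^p\int_0^\infty\operatorname{dist}_V(w_k(t),Y)^2\,\mathrm dt. \tag{4.2}
$$

**Assumption 2** *The form $a$ is independent of $t$, and $V^\ell$ is given by (4.1).*

**Proposition 4.1** *Let Assumption 2 hold, and let $\Pi^\ell$ be the $H$-orthogonal projection onto $V^\ell$. Then*
$$
\sum_{k=1}^p\|\xi_k-\Pi^\ell\xi_k\|_H^2=2\Lambda_\ell, \tag{4.3}
$$
$$
d(V^\ell)\le2(1+\kappa T)e^{1+\kappa T}\Lambda_\ell,\qquad\|\mathcal Q-\mathcal Q^\ell\|\le4T(\sigma_QT+\sigma_\Omega)e^{1+2\kappa T}\Lambda_\ell. \tag{4.4}
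$$

**Proposition 4.2** *Let Assumption 2 hold. If all $\xi_k$ belong to the domain of $L^\theta$ for some $\theta>0$, then $\Lambda_\ell\le C_\theta\exp(-2\pi\sqrt{\theta\ell/p})$.*

### 4.2 Convergence uniformly in $\varepsilon$

For time-dependent forms and other bases we have a qualitative statement. It covers any POD basis that is complete in $V$, as supposed in [10, Remark 4.1].

**Proposition 4.3** *If $V^1\subset V^2\subset\dots$ are finite-dimensional and their union is dense in $V$, then $\delta(V^\ell)\to0$.*

We can now state the main result.

**Theorem 4.1** *Let (2.1) and Assumption 1 hold, and consider one of the following cases:*

*(a) The $V^\ell$ are nested and finite-dimensional with dense union in $V$, and $\delta_\ell=\delta(V^\ell)$.*

*(b) Assumption 2 holds, and $\delta_\ell=\sum_{i>\ell}\lambda_i$.*

*Then $\delta_\ell\to0$. There are $\ell_0$ and $C$, independent of $\varepsilon$ and of the data, such that the following holds for all $\ell\ge\ell_0$ and all $\varepsilon\ge0$ with $U_{\mathsf{ad}}\ne\emptyset$.*

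1) *The Galerkin problem has a unique solution $\bar u^\ell$, and*
$$
\|\bar u-\bar u^\ell\|\le C\,\delta_\ell\,(\|\bar u\|+\|g\|).
$$

2) *The output of Algorithm 1 for $Y=V^\ell$ and $u_p=\bar u^\ell$ satisfies*
$$
(1-C\delta_\ell)\|\bar u-\bar u^\ell\|\le\eta-\rho\le\|\bar u-\bar u^\ell\|\le\eta+\rho\le(1+C\delta_\ell)\|\bar u-\bar u^\ell\|.
$$

3) *The control $u_+$ is feasible for (P), and $\|\bar u-u_+\|\le C\delta_\ell^2(\|\bar u\|+\|g\|)$.*

4) *If (P) is feasible for $\varepsilon=0$, then $V_{\mathsf{ad}}\cap Z$ is nonempty, and each $v$ in this set satisfies*
$$
\sup_{\varepsilon\ge0}\|\bar u-\bar u^\ell\|\le\sup_{\varepsilon\ge0}(\eta+\rho)\le C\,\delta_\ell\,(\|v_t\|+\|g\|).
$$

*Proof* By Propositions 4.1 and 4.3 we have $\delta(V^\ell)\le C\delta_\ell\to0$. Choose $\ell_0$ such that, for $\ell\ge\ell_0$, the last condition in (3.1) holds and the factor $q=C\delta(V^\ell)$ in Theorem 3.1 is at most $\frac12$.

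Part 1) is Proposition 3.1. Write $E=\|\bar u-\bar u^\ell\|$. From $|E-\eta|\le\rho\le q\eta$ we get $\eta\le2E$ and $\rho\le2qE$. Hence $|\eta\pm\rho-E|\le4qE$, which gives 2). Part 3) follows from $\|\bar u-u_+\|\le2qE$ and 1).

If $u$ is feasible for $\varepsilon=0$, then $\mathcal{IS}u\in V_{\mathsf{ad}}\cap Z$. For any $v$ in this set and any $\varepsilon\ge0$, the control $\tilde u=\mathcal F^{-1}v$ is feasible and $\|\tilde u\|\le C_{\mathcal F}\|v_t\|$. It satisfies (3.3) with $\zeta=g-\mathcal Q\tilde u$. Thus (3.4) gives $\|\bar u\|\le C(\|v_t\|+\|g\|)$, and 4) follows from 1) and 2). □

*Remark 4.1* The transformed controls considered in [10] satisfy $\mathcal F\bar u-\mathcal F^\ell\bar u^\ell=\mathcal F(\bar u-\mathcal T\bar u^\ell)$. They therefore converge at the rate $\delta_\ell$, uniformly for bounded $\varepsilon$. The full-order state and the tracking adjoint generated by $\bar u^\ell$ inherit this rate, because they depend affinely and continuously on the control. We do not claim this rate for the reduced state and adjoint themselves. ◊

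### 4.3 Sharpness

Define the worst-case error of a finite-dimensional space $Y\subset V$ by
$$
\operatorname{err}(Y)=\sup\big\{\|\bar u-\bar u^Y\|\ \big|\ \varepsilon>0,\ \text{data with }\|\bar u\|+\|g\|\le1\big\}.
$$
The next lemma needs neither Assumption 1 nor Assumption 2. It shows that the time derivative in the definition of $d(Y)$ cannot be avoided.

**Lemma 4.1** *Every $Y$ satisfies $\operatorname{err}(Y)\ge c\,d(Y)$. If $\operatorname{err}(Y)<\frac12$, then for each $u\in U$ there is $z\in U$ with*
$$
\mathcal{IS}z=\mathcal I(\mathcal S-\mathcal S^Y)u,\qquad\|z\|\le2\operatorname{err}(Y)\|u\|. \tag{4.5}
$$

**Theorem 4.2** *Let Assumption 2 hold, and let the functions $\omega_i=\chi_i$ be linearly independent. Then*
$$
c\sum_{i>\ell}\lambda_i\le\operatorname{err}(V^\ell)\le C\sum_{i>\ell}\lambda_i\qquad\text{for all }\ell\ge\ell_0 .
$$

*Proof* The upper bound is Theorem 4.1. The operator $\mathcal I(\mathcal S-\mathcal S^\ell)$ is a convolution with a continuous matrix kernel. Its value at $t=0$ is $N_0=(\langle\chi_i-\Pi^\ell\chi_i,\chi_j\rangle_H)$. This matrix is positive semidefinite, with trace $2\Lambda_\ell$ by (4.3).

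For a unit vector $x\in\mathbb R^m$ take $u=\tau^{-1/2}x$ on $(0,\tau)$ and $u=0$ elsewhere. On $(0,\tau)$ the derivative of the convolution is the kernel applied to $\tau^{-1/2}x$. Letting $\tau\to0$ gives $d(V^\ell)\ge|N_0x|$. Hence $d(V^\ell)\ge2\Lambda_\ell/m$, and Lemma 4.1 applies. □

## 5 Examples

We consider the heat equation on $(0,2)$, that is, $H=L^2(0,2)$, $V=H_0^1(0,2)$ and $a(\varphi,\psi)=\int_0^2\varphi'\psi'\,\mathrm dx$.

**Example 5.1** Let $\chi_i=\omega_i$ be the characteristic function of $(2(i-1)/m,\,2i/m)$ for $1\le i\le m$. This is the system of [10, Run 5.1]. The POD spaces (4.1) are then nearly optimal among all Galerkin spaces. The proof is in the Appendix.

**Theorem 5.1** *In Example 5.1, for fixed $m$ and $T$ and all sufficiently large $\ell$,*
$$
\ell^{-C}e^{-\pi\sqrt{\ell/m}}\le\inf_{\dim Y\le\ell}\operatorname{err}(Y)\le\operatorname{err}(V^\ell)\le C\sqrt\ell\,e^{-\pi\sqrt{\ell/m}} .
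$$

The lower bounds in Theorems 4.2 and 5.1 concern the worst case over $\varepsilon$ and the data. For an individual problem the error may be smaller.

**Example 5.2** Assumption 1 cannot simply be dropped. Let $m=1$, and let $\chi_1$ and $\omega_1$ be the characteristic functions of $(0,\frac12)$ and $(\frac32,2)$, so that $M=0$. We claim that $\operatorname{err}(Y)\ge\frac12$ for *every* finite-dimensional $Y$.

Here $\mathcal{IS}$ is the convolution with $K(t)=\langle\omega_1,e^{-tA}\chi_1\rangle_H$. The Dirichlet heat kernel is positive and dominated by the Gaussian, so $0<K(t)\le Ct^{-1/2}e^{-1/(4t)}$ for $t>0$. Thus every function in the range of $\mathcal{IS}$ is $O(t^n)$ as $t\to0$, for all $n$.

Suppose $\operatorname{err}(Y)<\frac12$ and take $u\equiv1$ in (4.5). Then $\mathcal{IS}^Yu=\mathcal{IS}(u-z)$. The left side is an entire function of $t$, and it vanishes to infinite order at $0$. So it is zero. Titchmarsh's convolution theorem now gives $z=u$, which contradicts $\|z\|<\|u\|$.

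## Appendix

### Proof of Lemma 2.1

Let $y=\mathcal S^Yu$ and $E(t)=a(t;y,y)+\alpha_2\|y\|_H^2\ge\alpha_1\|y\|_V^2$. By (2.1), $E$ is absolutely continuous and
$$
E'\le2a(t;y,y_t)+2\alpha_2\langle y,y_t\rangle_H+\alpha_3\|y\|_V^2 .
$$
Testing (2.5) with $y_t$ and using Young's inequality, we find
$$
\|y_t\|_H^2+E'\le\|\mathcal Bu+\alpha_2y\|_H^2+\alpha_3\|y\|_V^2\le C|u|^2+\gamma_0E
$$
with $C$ and $\gamma_0$ independent of $Y$. For $\gamma\ge\gamma_0$ it follows that
$$
e^{-2\gamma t}\big(\|y_t\|_H^2+\gamma E\big)+\big(e^{-2\gamma t}E\big)'\le Ce^{-2\gamma t}|u|^2 .
$$
Integration with $E(0)=0$ gives the claim for $\mathcal S^Y$. It carries over to $\mathcal Su$, which is the weak limit of Galerkin solutions. □

### Proof of Lemma 2.2

Put $\mathcal Du=(\mathcal{IS}u)_t$ and $y=\mathcal Su$. For any $\tilde\omega_i\in V$ the state equation gives
$$
(\mathcal Du-Mu)_i=\langle\omega_i-\tilde\omega_i,y_t-\mathcal Bu\rangle_H-a(t;y,\tilde\omega_i).
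$$
Lemma 2.1 therefore implies
$$
\|(\mathcal D-M)u\|_\gamma\le C\max_i\big(\|\omega_i-\tilde\omega_i\|_H+\gamma^{-1/2}\|\tilde\omega_i\|_V\big)\|u\|_\gamma .
$$
By Assumption 1 there is a symmetric positive definite matrix $P$ with $PM+M^\top P=2I$. Let $|P|$ be its spectral norm. Choosing first the $\tilde\omega_i$ and then $\gamma$, we achieve
$$
\|(\mathcal D-M)u\|_\gamma\le\frac1{2|P|}\|u\|_\gamma .
$$

For $h\in U$ let $u=\mathcal G_\varepsilon h$ solve $\varepsilon u_t+Mu=h$, with $u(0)=0$ if $\varepsilon>0$. Multiply by $e^{-2\gamma t}Pu$ and integrate. The term containing $\varepsilon$ is nonnegative after integration by parts, and $u^\top PMu=|u|^2$. Hence $\|\mathcal G_\varepsilon h\|_\gamma\le|P|\,\|h\|_\gamma$ for all $\varepsilon\ge0$.

Let $v\in Z$. Any solution of $\mathcal Fu=v$ has $\varepsilon u\in Z$. By differentiation, the equation is thus equivalent to
$$
u=\mathcal G_\varepsilon\big(v_t-(\mathcal D-M)u\big).
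$$
The right side is a contraction with constant $\frac12$ in $\|\cdot\|_\gamma$. The lemma follows with $C_{\mathcal F}=2|P|e^{\gamma T}$. □

### Proof of Proposition 4.1

*Step 1: a Lyapunov identity.* For $n\le\operatorname{rank}\mathcal R$ put
$$
N=(\langle\psi_i,\psi_j\rangle_H)\in\mathbb R^{n\times n},\quad b=(\langle\psi_i,\xi_k\rangle_H)\in\mathbb R^{n\times p},\quad D=\operatorname{diag}(\lambda_1,\dots,\lambda_n).
$$
We have $\frac{\mathrm d}{\mathrm dt}\langle w_k,\psi_i\rangle_H=-\langle w_k,\psi_i\rangle_V$. Integrating the derivative of $\sum_k\langle w_k,\psi_i\rangle_H\langle w_k,\psi_j\rangle_H$ over $(0,\infty)$ gives
$$
(bb^\top)_{ij}=\langle\mathcal R\psi_i,\psi_j\rangle_H+\langle\psi_i,\mathcal R\psi_j\rangle_H,
$$
that is,
$$
bb^\top=DN+ND. \tag{A.1}
$$
Consequently $\sum_k\|\Pi^n\xi_k\|_H^2=\operatorname{tr}(b^\top N^{-1}b)=2\operatorname{tr}D$. Since $\sum_k\|\xi_k\|_H^2=2\operatorname{tr}\mathcal R$, this proves (4.3).

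*Step 2: transfer functions.* For $\operatorname{Re}s>0$ let
$$
G(s)=\big(\langle(s+L)^{-1}\xi_k,\xi_i\rangle_H\big)_{i,k},\qquad G_n(s)=b^\top(sN+I)^{-1}b,\qquad G_0=0 .
$$
Thus $G_n$ arises from $G$ by Galerkin approximation of the resolvent in $V^n$. With $z=1/s$ we have $\operatorname{Re}z>0$ and $sG_n(s)=b^\top(N+z)^{-1}b$. Identity (A.1) says that this reciprocal system is balanced. We give the truncation argument of [7, 16] in the present symmetric case.

Let $e_n$ be the last unit vector of $\mathbb C^n$, and let $N'$ be the leading block of $N$ of order $n-1$. Both $N+z$ and $N'+z$ are invertible. So there are $x\in\mathbb C^n$ with $x_n=1$ and $\mu\ne0$ such that $(N+z)x=\mu e_n$. Block inversion gives
$$
(N+z)^{-1}=\operatorname{diag}\big((N'+z)^{-1},0\big)+xx^\top/\mu .
$$
Hence $s(G_n-G_{n-1})(s)$ has spectral norm $|b^\top x|^2/|\mu|$. By (A.1),
$$
|b^\top x|^2=2\operatorname{Re}(x^*DNx)=2\lambda_n\operatorname{Re}\mu-2(\operatorname{Re}z)\,x^*Dx\le2\lambda_n|\mu| .
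$$
Thus $|s(G_n-G_{n-1})(s)|\le2\lambda_n$.

The snapshots are $V$-orthogonal to $\ker\mathcal R$. Therefore $(s+L)^{-1}\xi_k=\int_0^\infty e^{-st}w_k\,\mathrm dt$ lies in the closed complex span of the $\psi_i$ in $V$. By Céa's lemma $G_n(s)\to G(s)$, with equality for $n=\operatorname{rank}\mathcal R$ if the rank is finite. Summation over $n>\ell$ yields
$$
|G(s)-G_\ell(s)|\le2\Lambda_\ell/|s|\qquad\text{for }\operatorname{Re}s>0. \tag{A.2}
$$

*Step 3: the constraint.* Let $A_\ell$ be the $H$-self-adjoint operator on $V^\ell$ associated with $a$. Define the $p\times p$ kernels
$$
K(t)=\big(\langle e^{-tA}\xi_k,\xi_i\rangle_H\big),\qquad K_\ell(t)=\big(\langle e^{-tA_\ell}\Pi^\ell\xi_k,\xi_i\rangle_H\big).
$$
Let $\mathcal K$ be the convolution with $K-K_\ell$. The Laplace transform of this kernel is $(G-G_\ell)(s-\kappa)$. On the line $\operatorname{Re}s=\kappa+1/\tau$ we have $|s-\kappa|\ge1/\tau$ and $|s|\le(1+\kappa\tau)|s-\kappa|$. Extend $u\in L^2(0,\tau;\mathbb R^p)$ by zero. Plancherel's theorem on this line and (A.2) give
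$$
\begin{aligned}
\|\mathcal Ku\|_{L^2(0,\tau)}&\le2\tau e^{1+\kappa\tau}\Lambda_\ell\|u\|_{L^2(0,\tau)},\\
\|(\mathcal Ku)_t\|_{L^2(0,\tau)}&\le2(1+\kappa\tau)e^{1+\kappa\tau}\Lambda_\ell\|u\|_{L^2(0,\tau)} .
\end{aligned}\tag{A.3}
$$
The operator $\mathcal I(\mathcal S-\mathcal S^\ell)$ is an $m\times m$ block of $\mathcal K$. Taking $\tau=T$ proves the first bound in (4.4).

*Step 4: the cost.* Let the superscript $\chi$ denote the leading $m\times m$ block. Since $A$ is self-adjoint, Duhamel's formula gives
$$
\|(\mathcal Su)(t)\|_H^2=\int_0^t\!\!\int_0^tu(r)^\top K^\chi(2t-r-r')\,u(r')\,\mathrm dr'\,\mathrm dr .
$$
The same formula holds for $\mathcal S^\ell$ with $K_\ell^\chi$. Let $u^t$ equal $u$ on $(0,t)$ and zero elsewhere. Then
$$
\|(\mathcal Su)(t)\|_H^2-\|(\mathcal S^\ell u)(t)\|_H^2=\int_0^tu(r)^\top(\mathcal K^\chi u^t)(2t-r)\,\mathrm dr .
$$
By (A.3) with $\tau=2T$, the modulus is at most $4Te^{1+2\kappa T}\Lambda_\ell\|u\|^2$ for every $t\le T$. As $\mathcal Q-\mathcal Q^\ell$ is self-adjoint, the second bound in (4.4) follows. □

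### Proof of Proposition 4.2

Let $j=\lfloor\ell/p\rfloor$. Choose distinct $q_1,\dots,q_j>0$ and put $r(x)=\prod_i(x-q_i)/(x+q_i)$. By Cauchy's determinant formula, the squared distance in $L^2(0,\infty)$ from $e^{-xt}$ to the span of the $e^{-q_it}$ is $r(x)^2/(2x)$.

Project each $w_k$ in the time variable onto this span. The projections take their values in a subspace of $V$ of dimension at most $pj\le\ell$. Expansion in eigenfunctions of $L$ and (4.2) give
$$
\Lambda_\ell\le\frac12\sum_{k=1}^p\|r(L)\xi_k\|_H^2. \tag{A.4}
$$
By continuity this also holds if some $q_i$ coincide.

We use the lemma of Ganelius [6] in the form [21, Theorem 4.2]. For $\theta>0$ there is $C_\theta$ such that, for every $j$, suitable $a_1,\dots,a_j>0$ satisfy
$$
\max_{0\le s\le1}s^\theta\prod_{i=1}^j\Big|\frac{s-a_i}{s+a_i}\Big|\le C_\theta e^{-\pi\sqrt{\theta j}} .
$$
Let $x_0>0$ be the smallest eigenvalue of $L$. With $q_i=x_0/a_i$ and $s=x_0/x$ we obtain
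$$
|r(x)|\le\min\big\{1,\ C_\theta(x/x_0)^\theta e^{-\pi\sqrt{\theta j}}\big\}\qquad\text{for }x\ge x_0. \tag{A.5}
$$
Insert this into (A.4) and use $\sqrt j\ge\sqrt{\ell/p}-1$. □

### Proof of Proposition 4.3

Let $\|u_\ell\|\le1$ be arbitrary and put $z_\ell=(\mathcal S-\mathcal S^\ell)u_\ell$. We show that every subsequence has a further subsequence along which
$$
\|z_\ell\|_{C([0,T];H)}\to0,\qquad\|(\mathcal Iz_\ell)_t\|\to0 .
$$
This suffices, because $\|\mathcal Q-\mathcal Q^\ell\|\le C\|\mathcal S-\mathcal S^\ell\|_{\mathcal L(U,C([0,T];H))}$.

We may assume $u_\ell\rightharpoonup u$. By Lemma 2.1, $\mathcal Su_\ell$ and $\mathcal S^\ell u_\ell$ are bounded in $H^1(0,T;H)\cap L^\infty(0,T;V)$. By the Arzelà–Ascoli theorem they are relatively compact in $C([0,T];H)$. Passing to the limit in the equations, with test functions from $\bigcup_nV^n$, shows that both sequences converge to $\mathcal Su$. This gives the first limit. It also gives $z_\ell(t)\rightharpoonup0$ in $V$ for almost every $t$.

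For $\psi\in V^n$ and $\ell\ge n$ we have $\langle(z_\ell)_t,\psi\rangle_H=-a(t;z_\ell,\psi)$. This tends to zero in $L^2(0,T)$ by dominated convergence. Since $\bigcup_nV^n$ is dense in $H$ and $(z_\ell)_t$ is bounded in $L^2(0,T;H)$, also $\langle(z_\ell)_t,\omega_i\rangle_H\to0$ in $L^2(0,T)$. □

### Proof of Lemma 4.1

Let $E=\operatorname{err}(Y)<\frac12$, $\varepsilon>0$ and $\mathcal T_\varepsilon=\mathcal F^{-1}\mathcal F^Y$. For $\|u\|\le1$ choose $u_a=u_b=\mathcal Fu$, and let all other data vanish. Then $g=0$, $\bar u=u$ and $\bar u^Y=\mathcal T_\varepsilon^{-1}u$. Hence $\|1-\mathcal T_\varepsilon^{-1}\|\le E$, and therefore $\|1-\mathcal T_\varepsilon\|\le2E$.

For any $u\in U$, the function $z_\varepsilon=(1-\mathcal T_\varepsilon)u$ satisfies
$$
\varepsilon z_\varepsilon+\mathcal{IS}z_\varepsilon=\mathcal I(\mathcal S-\mathcal S^Y)u .
$$
A weak accumulation point $z$ for $\varepsilon\to0$ satisfies (4.5). Differentiating (4.5) and using Lemma 2.1 gives $d(Y)\le CE$.

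If $\operatorname{err}(Y)\ge\frac12$, the same inequality follows from $d(Y)\le C$, which is again Lemma 2.1. □

### Proof of Theorem 5.1

The eigenvalues of $A$ are $x_n=(n\pi/2)^2$, with orthonormal eigenfunctions $\sin(n\pi\,\cdot/2)$. The corresponding coefficients of the $\chi_i$ form the vectors
$$
b_n=\frac4{n\pi}\sin\frac{n\pi}{2m}\Big(\sin\frac{n\pi(2i-1)}{2m}\Big)_{i=1}^m .
$$
The vectors $b_1,\dots,b_m$ are nonzero and mutually orthogonal, since they are multiples of the discrete sine basis. If $n\equiv r\pmod{2m}$ with $1\le r\le m$, then $b_n=(r/n)b_r$. Put $j=\lfloor\ell/m\rfloor$.

*Step 1: the upper bound.* By (A.4) and (A.5) with $\theta=\frac14$,
$$
\Lambda_\ell\le C\sum_{n\ge1}n^{-2}\min\{1,ne^{-\pi\sqrt j}\}\le C(1+\sqrt j)\,e^{-\pi\sqrt j}.
$$
Now apply Theorem 4.2.

*Step 2: reduction to scalar Hankel operators.* We write $s_1\ge s_2\ge\dots$ for singular values and $\hat u$ for the Laplace transform. The kernel of $\mathcal{IS}$ is $K(t)=\sum_ne^{-x_nt}b_nb_n^\top$. Restrict the map $u\mapsto-(\mathcal{IS}u)_t$ to inputs supported in $(0,T/2)$ and outputs on $(T/2,T)$. After reflecting the input and shifting the output, it becomes the operator $\Gamma$ on $L^2(0,T/2;\mathbb R^m)$ with kernel $-K'(t+t')$. Thus
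$$
\langle\Gamma u,u\rangle=\sum_nx_n\,|b_n^\top\hat u(x_n)|^2 .
$$
The analogous operator for $\mathcal S^Y$ has rank at most $\dim Y\le\ell$. Hence $d(Y)\ge s_{\ell+1}(\Gamma)$.

For $1\le r\le m$ let $I_r=\{n\ge j\mid n\equiv r\pmod{2m}\}$. Define $\mathcal E_rv=(\hat v(x_n))_{n\in I_r}$, a Hilbert–Schmidt operator from $L^2(0,\infty)$ into the square summable sequences. For $n\in I_r$ we have $x_nb_nb_n^\top=x_rb_rb_r^\top$. In the orthonormal coordinates $u_r=b_r^\top u/|b_r|$ it follows that
$$
\langle\Gamma u,u\rangle\ge c\sum_{r=1}^m\|\mathcal E_ru_r\|^2 .
$$
The restriction of $\mathcal E_r$ to $L^2(T/2,\infty)$ has squared norm at most $\sum_{n\ge j}e^{-x_nT}/(2x_n)$. Since $m(j+1)\ge\ell+1$, the min-max principle gives
$$
s_{\ell+1}(\Gamma)^{1/2}\ge c\min_rs_{j+1}(\mathcal E_r)-Ce^{-cj^2}.
$$
By Lemma 4.1 it remains to show that, for large $j$,
$$
s_{j+1}(\mathcal E_r)^2\ge j^{-C}e^{-\pi\sqrt j}. \tag{A.6}
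$$

*Step 3: a test function.* The operator $\mathcal E_r^\star\mathcal E_r$ is a compact Hankel operator on the complex space $L^2(0,\infty)$. We use two classical facts; see [1] and [19, Chapters 1 and 4].

- By the Adamjan–Arov–Krein theorem, some Hankel operator of rank at most $j$ has distance $s_{j+1}(\mathcal E_r)^2$ from $\mathcal E_r^\star\mathcal E_r$.
- By Kronecker's theorem, that operator annihilates every $v$ with $\hat v=\beta h$, where $h$ is in the Hardy space $H^2$ of the right half-plane. Here $\beta(s)=\prod_i(s-a_i)/(s+\bar a_i)$ is a fixed product of at most $j$ factors with $\operatorname{Re}a_i>0$.

For such $v\neq0$ we therefore have $s_{j+1}(\mathcal E_r)^2\ge\|\mathcal E_rv\|^2/\|v\|_{L^2(0,\infty)}^2$.

Put $R=2\pi\sqrt j$ and $J_0=\{n\in I_r\mid n\le je^{R/2}\}$. Choose an integer $k_0=O(\sqrt j)$ with $x_n\le e^{k_0}$ on $J_0$, and take
$$
h(s)=\sum_{k=0}^{k_0}\frac{\sqrt{2e^k}}{s+e^k}.
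$$
Each summand is the Laplace transform of a function of norm one, so $\|v\|_{L^2(0,\infty)}\le k_0+1$. The summand with $e^k\le x_n<e^{k+1}$ shows that $h(x_n)^2\ge c/x_n$ on $J_0$. The gaps
$$
\nu_n=\log x_{n+2m}-\log x_n=2\log(1+2m/n)
$$
decrease in $n$ and satisfy $\nu_n\le4m/n$. Consequently
$$
s_{j+1}(\mathcal E_r)^2\ge\frac cj\sum_{n\in J_0}\nu_n\frac{|\beta(x_n)|^2}n. \tag{A.7}
$$

*Step 4: averaging.* We use a discrete version of Newman's integral argument [18]. The function $\Phi(\tau)=-\log\tanh(|\tau|/2)$ is positive and decreasing in $|\tau|$, and $\int_{\mathbb R}\Phi=\pi^2/2$. For $x>0$,
$$
\Big|\frac{x-a_i}{x+\bar a_i}\Big|\ge\frac{\big|x-|a_i|\big|}{x+|a_i|}=\exp\big(-\Phi(\log x-\log|a_i|)\big).
$$
For each $i$ discard the largest $n\in I_r$ with $x_n\le|a_i|$, if there is one, and the smallest with $x_n>|a_i|$. Let $J$ be what remains of $J_0$.

Fix $i$. To $n\in J$ assign the interval between $\log x_n$ and the neighbouring point $\log x_{n\pm2m}$ in the direction of $\log|a_i|$. These intervals have disjoint interiors. The interval assigned to $n$ has length at least $\nu_n$, and on it $\Phi(\cdot-\log|a_i|)$ is smallest at $\log x_n$. Therefore
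$$
\sum_{n\in J}\nu_n\Phi(\log x_n-\log|a_i|)\le\frac{\pi^2}2 .
$$
Summing over $i$ gives
$$
\sum_{n\in J}\nu_n\log|\beta(x_n)|^2\ge-\pi^2j .
$$

The discarded indices carry total weight at most $2j\cdot4m/j=8m$. By telescoping, $R'=\sum_{n\in J}\nu_n=R+O(1)$. Comparison with the integral of $2\tau$ in the variable $\tau=\log n$ gives
$$
\sum_{n\in J}\nu_n\log n\le\frac{R^2}4+O(R\log j).
$$
Jensen's inequality now yields
$$
\sum_{n\in J}\nu_n\frac{|\beta(x_n)|^2}n\ge R'\exp\Big(-\frac{\pi^2j+R^2/4+O(R\log j)}{R'}\Big)\ge j^{-C}e^{-\pi\sqrt j}.
$$
Together with (A.7) this proves (A.6). □

## References

1. V.M. Adamjan, D.Z. Arov, and M.G. Krein. Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem. *Mathematics of the USSR-Sbornik*, 15:31–73, 1971.
2. H. Antil, M. Heinkenschloss, R.H.W. Hoppe, and D.C. Sorensen. Domain decomposition and model reduction for the numerical solution of PDE constrained optimization problems with localized optimization variables. *Computing and Visualization in Science*, 13:249–264, 2010.
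3. S. Banholzer, D. Beermann, L. Mechelli, and S. Volkwein. POD suboptimal control of evolution problems: theory and applications. arXiv:2404.07015, 2024.
4. A.L. Dontchev and W.W. Hager. Lipschitzian stability for state constrained nonlinear optimal control. *SIAM Journal on Control and Optimization*, 36:698–718, 1998.
5. A.L. Dontchev, W.W. Hager, A.B. Poore, and B. Yang. Optimality, stability, and convergence in nonlinear control. *Applied Mathematics and Optimization*, 31:297–326, 1995.
6. T. Ganelius. Rational approximation in the complex plane and on the line. *Annales Academiae Scientiarum Fennicae, Series A I*, 2:129–145, 1976.
7. K. Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. *International Journal of Control*, 39:1115–1193, 1984.
8. E. Grimm, M. Gubisch, and S. Volkwein. Numerical analysis of optimality-system POD for constrained optimal control. In *Recent Trends in Computational Engineering – CE2014*, Springer, 2015.
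9. M. Gubisch. *Model order reduction techniques for the optimal control of parabolic partial differential equations with control and state constraints.* Dissertation, Universität Konstanz, 2016.
10. M. Gubisch and S. Volkwein. POD a-posteriori error analysis for optimal control problems with mixed control-state constraints. Konstanzer Schriften in Mathematik 314, 2013 (numbering refers to this version); *Computational Optimization and Applications*, 58:619–644, 2014.
11. M. Hinze and C. Meyer. Variational discretization of Lavrentiev-regularized state constrained elliptic optimal control problems. *Computational Optimization and Applications*, 46:487–510, 2010.
12. M. Hinze and S. Volkwein. Error estimates for abstract linear-quadratic optimal control problems using proper orthogonal decomposition. *Computational Optimization and Applications*, 39:319–345, 2008.
13. M. Kartmann, M. Manucci, B. Unger, and S. Volkwein. Balancing-based model reduction for output-constrained optimal control of switched linear systems. arXiv:2611.18424, 2026.
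14. M. Kartmann and S. Volkwein. Optimality-based control space reduction for high-dimensional control spaces. arXiv:2510.14479, 2025.
15. W.Q. Liu, V. Sreeram, and K.L. Teo. Model reduction for state-space symmetric systems. *Systems & Control Letters*, 34:209–215, 1998.
16. Y. Liu and B.D.O. Anderson. Singular perturbation approximation of balanced systems. *International Journal of Control*, 50:1379–1405, 1989.
17. C. Meyer, U. Prüfert, and F. Tröltzsch. On two numerical methods for state-constrained elliptic control problems. *Optimization Methods and Software*, 22:871–899, 2007.
18. D.J. Newman. Rational approximation to $|x|$. *Michigan Mathematical Journal*, 11:11–14, 1964.
19. V.V. Peller. *Hankel Operators and Their Applications.* Springer, New York, 2003.
20. A. Schmidt, D. Wittwar, and B. Haasdonk. Rigorous and effective a-posteriori error bounds for nonlinear problems – application to RB methods. *Advances in Computational Mathematics*, 46:32, 2020.
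21. K. Tanaka, T. Okayama, and M. Sugihara. An optimal approximation formula for functions with singularities. arXiv:1610.06844, 2016.
22. F. Tröltzsch and S. Volkwein. POD a-posteriori error estimates for linear-quadratic optimal control problems. *Computational Optimization and Applications*, 44:83–115, 2009.
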